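\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\psupp}{psupp}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of the optimal rates\\ for multi-reference alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the minimax rates of Bandeira, Rigollet and Weed for multi-reference alignment. The likelihood ratio is linear in the moment tensors of the signal, so a cubic bound on the logarithm reduces the analysis of their estimator to the variances of three sample means. The argument gives the rate $\sigma^{2s-1}/\sqrt n$ at every sample size, without the remainder term that they conjectured to be unnecessary. We also prove the matching lower bound. Its constant needs a correction for small samples, and we show that this correction is unavoidable.
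\end{abstract}

\section{Introduction}

In several imaging problems, cryo-electron microscopy among them, one sees many noisy copies of an object, each moved by an unknown symmetry. Multi-reference alignment is the basic model of this situation. Bandeira, Rigollet and Weed~\cite{BRW} determined how its minimax risk grows with the noise level, and showed that a modified maximum likelihood estimator (MLE) attains this risk for large samples. Our aim is to prove their result, for the same estimator, by elementary means.

\subsection{Algebraically structured models and multi-reference alignment}

Let $\cG$ be a compact subgroup of $\mathrm O(L)$. The data $Y_1,Y_2,\dots$ are independent copies of
\begin{equation}\label{eq:model}
Y=G\theta+\sigma\xi ,
\end{equation}
where $\theta\in\R^L$ is unknown, $\sigma$ is known, $G$ is Haar distributed on $\cG$, and $\xi\sim\mathcal N(0,I_L)$ is independent of $G$. We write $\mathrm P_\theta$ for the law of $Y$. The loss is $\rho(\phi,\theta)=\min_{G\in\cG}\|\phi-G\theta\|$.

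In the \emph{phase shift model} of multi-reference alignment, $L$ is odd and $\cG=\{G_z:|z|=1\}$ acts on the unitary discrete Fourier transform by
\[
(\widehat{G_z\theta})_j=z^j\hat\theta_j,\qquad |j|\le\lfloor L/2\rfloor .
\]

\subsection{Prior work: The curvature approach}

The upper bound of~\cite{BRW} has three parts. The Kullback--Leibler divergence is bounded below in terms of moment tensors, using hypercontractivity. The moment tensors are compared with $\rho$ by a case analysis, a compactness argument and a uniqueness theorem from~\cite{KI}. Finally, the log-likelihood is expanded in the signal, and its fluctuations are controlled by nets, matrix concentration, chaining and two slicing arguments. These fluctuation bounds do not match the curvature in its flattest directions, which leaves a remainder of order $\sigma^{12s-11}(\log n)/n$ for signals of bandwidth $s$.

We know of no other proof of this theorem, although neighboring results exist. Moment estimators are rate optimal at high noise when no Fourier coefficient vanishes~\cite{PWB,DFZ}. The MLE has the optimal sample complexity for a fixed target accuracy in general weak-signal models~\cite{BBE}. The closest result is that of Ghosh, Mukherjee, Mukherjee and Pan~\cite{GMMP}, who obtain the rate $\sigma^2/\sqrt n$, with no remainder, for an MLE restricted to a compact class of sparse signals. They combine a curvature bound with a uniform bound on the empirical Hessian, and rely on the fact that two moments determine their signals.

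\subsection{The linearization approach}

We do not expand the log-likelihood in the signal. We write the likelihood ratio exactly as $1+\ip vK$, where $v$ lists the rescaled differences of moment tensors and $K$ is a random vector in a Hilbert space. Concavity allows us to shrink $v$ by a constant factor, after which the logarithm can be replaced by a cubic polynomial. The fluctuations of this polynomial are controlled, for all $v$ at once, by the sample means of $K$, $K^{\otimes2}$ and $K^{\otimes3}$. No empirical process theory and no lower bound on the Kullback--Leibler divergence is needed. To return from moments to signals, we construct the aligning shift from B\'ezout's identity, in one step for near and far signals.

Several ingredients are borrowed. The use of moment tensors and Hermite polynomials for this problem, the estimator, and the two-frequency invariants come from~\cite{BRW}; for such invariants see also~\cite{KI,CCC}. Doss, Wu, Yang and Zhou~\cite{DWYZ} parametrize finite mixtures by moment tensors and bound high moments by low ones, in order to estimate local entropy. Related expansions are applied to the nonparametric MLE in~\cite{ZV}. Lemma~\ref{lem:cubic} below is in the spirit of Cram\'er's expansion~\cite{Cra}, van de Geer's convexity argument~\cite{vdG} and Gassiat's likelihood ratio inequalities~\cite{Gas}. Our lower bound follows the construction of~\cite{BRW}, with the $\chi^2$ computation that they adapt from~\cite{CL}. The simplification lies in the upper bound.

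\subsection{Organization of the paper}

Section~\ref{sec:main} states the results. Section~\ref{sec:mle} analyzes the MLE for an arbitrary group, Section~\ref{sec:upper} applies this to phase shifts, and Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app:gauss} verifies two standard Gaussian lemmas. Appendix~\ref{app:supp} treats bandwidths $0$ and $1$ and justifies the correction to the lower bound.

\subsection{Notation}

Tensors carry the Hilbert--Schmidt norm, $\gamma$ is the standard Gaussian measure on $\R^L$, and $D$ is the Kullback--Leibler divergence. For two signals $\theta,\phi$, put
\[
\Delta_m=\E[(G\phi)^{\otimes m}]-\E[(G\theta)^{\otimes m}].
\]
This tensor depends only on the two orbits, and $\|\Delta_m\|\le\|\phi^{\otimes m}-\theta^{\otimes m}\|$. With $r=\|\theta\|\vee\|\phi\|$, the triangle inequality and telescoping therefore give
\begin{equation}\label{eq:crude}
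\|\Delta_m\|\le2r^m,\qquad \|\Delta_m\|\le mr^{m-1}\rho(\phi,\theta).
\end{equation}
Under $\mathrm P_\phi$, the rescaled observation $X=Y/\sigma$ has density
\[
\ell_\phi(x)=\E\exp\Big(\frac{\ip x{G\phi}}\sigma-\frac{\|\phi\|^2}{2\sigma^2}\Big)
\]
with respect to $\gamma$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ell}
\Big|\log\ell_\phi(x)+\frac{\|\phi\|^2}{2\sigma^2}\Big|\le\frac{\|x\|\|\phi\|}\sigma .
\end{equation}

\section{Main results}\label{sec:main}

Consider the phase shift model, and let $\psupp(\hat\theta)=\{1\le j\le\lfloor L/2\rfloor:\hat\theta_j\ne0\}$. Fix absolute constants $c>1$ and $c_0>0$. The hypotheses are those of~\cite{BRW}.

\begin{assumption}
$c^{-1}\le\|\theta\|\le c$.
\end{assumption}
\begin{assumption}
$|\hat\theta_j|\ge c_0$ for every $j\in\psupp(\hat\theta)$.
\end{assumption}

For $0\le s\le\lfloor L/2\rfloor$, let $\cT_s$ consist of the signals that satisfy both assumptions and have $\psupp(\hat\theta)\subset\{1,\dots,s\}$. Write
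\[
\mathcal R_n(s,\sigma)=\inf_{T_n}\sup_{\theta\in\cT_s}\E_\theta\,\rho(T_n,\theta)
\]
for the minimax risk with $n$ observations. For the lower bound we assume $c_0\le c/2$. This is implicit in~\cite{BRW}, and without it no admissible signal has two positive frequencies.

\begin{theorem}\label{thm:lower}
Let $0\le s\le\lfloor L/2\rfloor$ and $k=(2s-1)\vee(s+1)$. There is $C>0$, depending only on the absolute constant $c$, such that for all $\sigma\ge1$ and $n\ge1$,
\[
\mathcal R_n(s,\sigma)\ge C\Big(\frac{\sigma^k}{\sqrt n}\wedge\frac1{s+1}\Big).
\]
\end{theorem}

The modified MLE $\check\theta_n$ of~\cite{BRW} is recalled in Section~\ref{sec:upper}. Its definition does not involve $s$.

\begin{theorem}\label{thm:upper}
Let $2\le s\le\lfloor L/2\rfloor$. There is $C'$, depending only on $L$, $c_0$ and $c$, such that for all $\sigma\ge1$ and $n\ge1$,
\[
\sup_{\theta\in\cT_s}\E_\theta\,\rho(\check\theta_n,\theta)\le C'\frac{\sigma^{2s-1}}{\sqrt n}.
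\]
\end{theorem}

The two remaining bandwidths are handled by explicit estimators.

\begin{theorem}\label{thm:small}
For $s\in\{0,1\}$ and $\sigma\ge1$, we have $\mathcal R_n(s,\sigma)\le C''\sigma^{s+1}/\sqrt n$, where $C''$ depends only on $c_0$ and $c$.
\end{theorem}

These are Theorems 1--3 of~\cite{BRW}, with two differences. First, Theorem~\ref{thm:upper} has no additional term $C_\sigma(\log n)/n$, which confirms the conjecture in~\cite[Section~2]{BRW}. Since the zero estimator has risk at most $c$, for fixed $L$ the minimax risk is of order $(\sigma^k/\sqrt n)\wedge1$ for all $n$ and all $\sigma\ge1$.

Second, the arXiv version of~\cite{BRW} states the lower bound with $1$ in place of $1/(s+1)$ and with a universal constant. Theorem~\ref{thm:lower} gives exactly that bound when $n\ge(s+1)^2\sigma^{2k}$, and gives it for all $n$ if the constant may depend on $s$ or $L$. The version with a universal constant for all $n$ is false, as Proposition~\ref{prop:cap} shows. The discrepancy arises in~\cite[Section~5.2]{BRW}, where a shift $G_w$ is taken to multiply frequencies $s-1$ and $s$ by $w$, instead of by $w^{s-1}$ and $w^s$.

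\section{Maximum likelihood estimation}\label{sec:mle}

In this section $\cG$ is arbitrary, $\sigma\ge1$ and $\|\theta\|\le c$. We put $X_i=Y_i/\sigma$ and take expectations under $\mathrm P_\theta$. An \emph{MLE over a subspace} $V\subset\R^L$ is a measurable maximizer $\tilde\theta$ of $\sum_{i=1}^n\log\ell_\phi(X_i)$ over $\phi\in V$. Maximizers exist by~\eqref{eq:ell}.

\begin{theorem}\label{thm:mle}
Let $k\ge1$ and $\theta\in V$, and suppose that
\begin{equation}\label{eq:stable}
\rho(\phi,\theta)\le C_0\max_{m\le k}\|\Delta_m\|\qquad\text{for all }\phi\in V.
\end{equation}
Then every MLE over $V$ satisfies $\E\,\rho(\tilde\theta,\theta)\le C\sigma^k/\sqrt n$, where $C$ depends only on $L,k,c$ and $C_0$.
\end{theorem}

We need two lemmas. The first confines the MLE to a ball. Set $R=4\sqrt{c^2+L}$.

\begin{lemma}\label{lem:ball}
Let $\tilde\theta$ be an MLE over any subspace, which may depend on the data and need not contain $\theta$. Then $\p(\|\tilde\theta\|>R\sigma)\le1/n$ and $\E\,\rho(\tilde\theta,\theta)^2\le R^2\sigma^2$.
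\end{lemma}

\begin{proof}
Let $W=\frac1n\sum_i\|X_i\|$. Comparing $\tilde\theta$ with $0$ and using~\eqref{eq:ell} gives $0\le W\|\tilde\theta\|/\sigma-\|\tilde\theta\|^2/(2\sigma^2)$, so $\|\tilde\theta\|\le2\sigma W$. Since $\E\|X\|^2\le(R/4)^2$, Chebyshev's inequality gives $\p(W>R/2)\le1/n$. Also $\rho(\tilde\theta,\theta)\le c+2\sigma W$, whose $L^2$ norm is at most $c+R\sigma/2\le R\sigma$.
\end{proof}

The second lemma takes the place of all the empirical process estimates.

\begin{lemma}\label{lem:cubic}
Let $K,K_1,\dots,K_n$ be i.i.d.\ in a separable real Hilbert space. Let $0<\lambda\le1\le B$, assume $\E\|K\|^6\le B^2$, and set
\[
\cV=\big\{v:\ \|v\|\le1,\ \ \E\ip vK=0,\ \ \E\ip vK^2\ge\lambda\|v\|^2\big\},\qquad
Z=\sum_{j=1}^3\Big\|\frac1n\sum_{i=1}^nK_i^{\otimes j}-\E K^{\otimes j}\Big\| .
\]
Then $\E Z\le3B/\sqrt n$. Moreover, for every realization of the sample, each $v\in\cV$ with $\min_i\ip v{K_i}>-1$ and $\sum_i\log(1+\ip v{K_i})\ge0$ satisfies $\|v\|\le6BZ/\lambda^2$.
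\end{lemma}

\begin{proof}
By independence, the $j$th term of $Z$ has second moment at most $\E\|K\|^{2j}/n\le B^2/n$. This proves the first claim.

Let $Q(u)=u-u^2/2+u^3/3$. The function $Q(u)-\log(1+u)$ vanishes at $0$ and has derivative $u^3/(1+u)$, so it is nonnegative for $u>-1$. Put $t=\lambda/B\le1$. By concavity,
\[
t\log(1+u)\le\log(1+tu)\le Q(tu),\qquad u>-1.
\]
Average this over $u=\ip v{K_i}$. Since $\ip vK^j=\ip{v^{\otimes j}}{K^{\otimes j}}$ and $t\|v\|\le1$, we get
\begin{align*}
0\le\frac1n\sum_{i=1}^nQ(t\ip v{K_i})&\le\E\,Q(t\ip vK)+t\|v\|Z\\
&\le-\frac{\lambda t^2}2\|v\|^2+\frac{Bt^3}3\|v\|^3+t\|v\|Z
\le-\frac{\lambda t^2}6\|v\|^2+t\|v\|Z .
\end{align*}
Hence $\|v\|\le6Z/(\lambda t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Constants in this proof depend only on $L,k,c,C_0$. We use the Hermite tensors $H_m(x)=\E(x+\ii\xi)^{\otimes m}$, through three properties checked in Lemma~\ref{lem:hermite}:
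\begin{equation}\label{eq:hermite}
\ell_\phi-\ell_\theta=\sum_{m\ge1}\frac{\ip{\Delta_m}{H_m}}{\sigma^mm!},\qquad
\int H_m(\ell_\phi-\ell_\theta)\,d\gamma=\frac{\Delta_m}{\sigma^m},\qquad
\sum_{m\ge0}\frac{A^m\|H_m(x)\|}{m!}\le C_Ae^{A\|x\|}.
\end{equation}

\emph{Step 1: linearization.} Fix $\phi\in V$ with $\|\phi\|\le R\sigma$. In the Hilbert space $\bigoplus_{m\ge1}(\R^L)^{\otimes m}$, define $v=v(\phi)$ and $K=K(X)$ by
\[
v=(v_m)_{m\ge1}=\Big(\frac{\Delta_m}{(3R\sigma)^m}\Big)_{m\ge1},\qquad
K(x)=\Big(\frac{(3R)^mH_m(x)}{m!\,\ell_\theta(x)}\Big)_{m\ge1}.
\]
Note that $K$ does not depend on $\phi$. The first property in~\eqref{eq:hermite} reads
\begin{equation}\label{eq:linear}
\ell_\phi(x)/\ell_\theta(x)=1+\ip v{K(x)},
\end{equation}
so $\E\ip vK=0$. By~\eqref{eq:crude}, $\|v\|\le\sum_{m\ge1}2\cdot3^{-m}=1$. The third property and~\eqref{eq:ell} give $\|K\|\le Ce^{4R\|X\|}$. As $\|X\|\le c+\|\xi\|$, we have $\E\|K\|^6\le B^2$ for a constant $B\ge1$. Finally, \eqref{eq:stable} implies
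\begin{equation}\label{eq:rhov}
\rho(\phi,\theta)\le C\sigma^k\|v\|.
\end{equation}

\emph{Step 2: nondegeneracy.} We claim that
\begin{equation}\label{eq:tail}
\|v_m\|\le Cm3^{-m}\|v\|\qquad\text{for all }m>k .
\end{equation}
If $\|\phi\|\le2c$, then~\eqref{eq:crude} gives $\|\Delta_m\|\le mR^m\rho(\phi,\theta)$, and~\eqref{eq:tail} follows from~\eqref{eq:rhov} and $\sigma\ge1$. If $\|\phi\|>2c$, then
\[
\tfrac34\|\phi\|^2\le\|\phi\|^2-\|\theta\|^2=\tr\Delta_2\le\sqrt L\,\|\Delta_2\|\le C\sigma^2\|v\|.
\]
Hence $\|\Delta_m\|\le2\|\phi\|^m\le2(R\sigma)^{m-2}\|\phi\|^2\le C(R\sigma)^m\|v\|$, which again gives~\eqref{eq:tail}.

By~\eqref{eq:tail}, there is a constant $N$ such that $\sum_{m>N}\|v_m\|^2\le\|v\|^2/2$. The second property in~\eqref{eq:hermite} says that $(3R)^mv_m=\E[\ip vKH_m(X)]$. The Cauchy--Schwarz inequality now yields
\[
\|v\|^2\le2\sum_{m\le N}\|v_m\|^2\le2\,\E\ip vK^2\sum_{m\le N}\E\|H_m(X)\|^2\le C\,\E\ip vK^2,
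\]
where the last step uses $\|X\|\le c+\|\xi\|$. So there is a constant $\lambda\in(0,1]$ such that $v(\phi)\in\cV$ for all $\phi\in V$ with $\|\phi\|\le R\sigma$.

\emph{Step 3: conclusion.} The likelihood of $\tilde\theta$ is at least that of $\theta$. On the event $\|\tilde\theta\|\le R\sigma$, Lemma~\ref{lem:cubic} therefore applies to $v(\tilde\theta)$ and $K_i=K(X_i)$, by~\eqref{eq:linear}. With~\eqref{eq:rhov}, it gives $\rho(\tilde\theta,\theta)\le C\sigma^kZ$ there. By Lemma~\ref{lem:ball} and the Cauchy--Schwarz inequality, the complementary event contributes at most $R\sigma/\sqrt n$ to the risk. Thus
\[
\E\,\rho(\tilde\theta,\theta)\le C\sigma^k\,\E Z+\frac{R\sigma}{\sqrt n}\le C\frac{\sigma^k}{\sqrt n}.\qedhere
\]
\end{proof}

Although we do not need it, Theorem~\ref{thm:mle} remains true if~\eqref{eq:stable} is replaced by the curvature hypothesis $\rho(\phi,\theta)^2\le C_0^2\sigma^{2k}D(\mathrm P_\theta\,\|\,\mathrm P_\phi)$ of~\cite[Theorem~4]{BRW}. Indeed, \eqref{eq:stable} was used only to obtain~\eqref{eq:rhov}, and for $\|\phi\|\le R\sigma$ we have $D(\mathrm P_\theta\,\|\,\mathrm P_\phi)\le\int(\ell_\phi-\ell_\theta)^2/\ell_\phi\,d\gamma\le C\|v\|^2$ by~\eqref{eq:ell} and~\eqref{eq:hermite}. The remainder can thus be removed from that theorem too.

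\section{Minimax upper bounds}\label{sec:upper}

We return to the phase shift model. Constants in this section depend only on $L,c_0,c$. As in~\cite{BRW}, the estimator uses $2n$ observations: $Y_1,\dots,Y_n$ select the frequencies, and $Y_{n+1},\dots,Y_{2n}$ enter the likelihood. Our proof does not use the independence of the two halves, so the same $n$ observations could serve for both.

\subsection{Fourier support estimation}

Let $S=\psupp(\hat\theta)$. For $1\le j\le\lfloor L/2\rfloor$, put
\[
M_j=\frac1n\sum_{i=1}^n|(\widehat{Y_i})_j|^2-\sigma^2,\qquad\text{and let}\qquad\tilde S=\{j:M_j\ge c_0^2/2\}.
\]
Since $\hat\xi_j$ is a standard complex Gaussian variable, $M_j$ has mean $|\hat\theta_j|^2$ and
\begin{equation}\label{eq:var}
\E\big(M_j-|\hat\theta_j|^2\big)^2=\frac{2\sigma^2|\hat\theta_j|^2+\sigma^4}n\le(1+c^2)\frac{\sigma^4}n .
\end{equation}
Misclassifying $j$ requires a deviation of at least $c_0^2/2$. By Chebyshev's inequality,
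\begin{equation}\label{eq:support}
\p(\tilde S\ne S)\le C\sigma^4/n .
\end{equation}

\subsection{Constrained MLE}

Let $V_S=\{\phi\in\R^L:\psupp(\hat\phi)\subset S\}$. The modified MLE $\check\theta_n$ is an MLE over $V_{\tilde S}$. To apply Theorem~\ref{thm:mle}, we must check~\eqref{eq:stable} on $V_S$.

The Fourier transform is unitary, and $\E z^j=0$ for $j\ne0$ when $z$ is uniform on the circle. Therefore
\begin{equation}\label{eq:fourier}
\|\Delta_m\|^2=\sum_{j_1+\dots+j_m=0}\big|\hat\phi_{j_1}\cdots\hat\phi_{j_m}-\hat\theta_{j_1}\cdots\hat\theta_{j_m}\big|^2 .
\end{equation}

\begin{proposition}\label{prop:stable}
Let $s\ge2$, $\theta\in\cT_s$ and $S=\psupp(\hat\theta)$. Every $\phi\in V_S$ satisfies $\rho(\phi,\theta)\le C\eta$, where $\eta=\max_{m\le2s-1}\|\Delta_m\|$.
\end{proposition}

\begin{proof}
The case $m=1$ of~\eqref{eq:fourier} gives $|\hat\phi_0-\hat\theta_0|\le\eta$, so we may assume $S\ne\emptyset$. For $j\in S$, write $\hat\phi_j=r_jw_j\hat\theta_j$ with $r_j\ge0$ and $|w_j|=1$. The tuple $(j,-j)$ in~\eqref{eq:fourier} gives
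\[
|r_j-1|\le|r_j^2-1|\le\eta/c_0^2 .
\]

Let $g=\gcd S$. For distinct $j,l\in S$, take the tuple with $l/g$ entries equal to $j$ and $j/g$ entries equal to $-l$. It has sum zero and length at most $2s-1$. Dividing its term in~\eqref{eq:fourier} by the coefficients of $\theta$, we find $|rw-1|\le C\eta$ for $w=w_j^{l/g}w_l^{-j/g}$ and some $r\ge0$. As $|w-1|\le|r-1|+|rw-1|\le2|rw-1|$, it follows that
\[
|w_j^{l/g}-w_l^{j/g}|\le C\eta\qquad\text{for all }j,l\in S.
\]

For each of the finitely many possible sets $S$, fix integers $a_l$ with $\sum_{l\in S}a_ll=g$. Choose $z$ with $z^g=\prod_{l\in S}w_l^{a_l}$. For $j\in S$, telescoping a product of unit complex numbers gives
\[
|w_j-z^j|=\Big|\prod_{l\in S}\big(w_j^{l/g}\big)^{a_l}-\prod_{l\in S}\big(w_l^{j/g}\big)^{a_l}\Big|\le\sum_{l\in S}|a_l|\,|w_j^{l/g}-w_l^{j/g}|\le C\eta .
\]
Hence $|\hat\phi_j-z^j\hat\theta_j|\le c\,(|r_j-1|+|w_j-z^j|)\le C\eta$ for all $j\in S$, and so $\|\phi-G_z\theta\|\le C\eta$.
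\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

On the event $\tilde S=S$, the estimator $\check\theta_n$ coincides with an MLE over $V_S$. By Proposition~\ref{prop:stable}, Theorem~\ref{thm:mle} applies to that MLE with $k=2s-1$. On the complementary event we use the Cauchy--Schwarz inequality, Lemma~\ref{lem:ball} and~\eqref{eq:support}. This gives
\[
\E\,\rho(\check\theta_n,\theta)\le C\frac{\sigma^{2s-1}}{\sqrt n}+R\sigma\,\p(\tilde S\ne S)^{1/2}\le C\,\frac{\sigma^{2s-1}+\sigma^3}{\sqrt n}.
\]
Since $2s-1\ge3$, the theorem follows.\qed

\section{Minimax lower bounds}\label{sec:lower}

We use Le Cam's two-point method; see~\cite[Chapter~2]{Tsy}. Suppose that $\theta,\phi\in\cT_s$ and $nD(\mathrm P_\phi\,\|\,\mathrm P_\theta)\le1/2$. By Pinsker's inequality, $\mathrm P_\theta^{\otimes n}$ and $\mathrm P_\phi^{\otimes n}$ are within $1/2$ in total variation. Integrating $\rho(T_n,\theta)+\rho(T_n,\phi)\ge\rho(\phi,\theta)$ against the minimum of their densities gives
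\begin{equation}\label{eq:lecam}
\mathcal R_n(s,\sigma)\ge\rho(\phi,\theta)/4 .
\end{equation}

\subsection{Moment matching}

\begin{proposition}\label{prop:match}
Let $s\ge2$ and $0<\delta\le1/s$. Let $\hat\theta_j=c/2$ for $|j|\in\{s-1,s\}$ and $\hat\theta_j=0$ otherwise. Obtain $\phi$ from $\theta$ by multiplying $\hat\theta_{\pm s}$ by $e^{\pm\ii\delta}$. Then $\theta,\phi\in\cT_s$, $\Delta_m=0$ for $m<2s-1$, and $\delta/(2\pi)\le\rho(\phi,\theta)\le c\delta$.
\end{proposition}

\begin{proof}
Both signals have norm $c$, and $c_0\le c/2$, so they lie in $\cT_s$. Consider a zero-sum tuple with entries in $\{\pm(s-1),\pm s\}$. Let $a$ and $b$ count, with signs, its entries $\pm(s-1)$ and $\pm s$. Then $a(s-1)+bs=0$, so $(a,b)$ is an integer multiple of $(s,1-s)$. If the tuple has length less than $2s-1$, this forces $b=0$. The two products in~\eqref{eq:fourier} have ratio $e^{\ii b\delta}$, so they agree.

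Clearly $\rho(\phi,\theta)\le\|\phi-\theta\|\le c\delta$. For $|z|=1$, put $x=|z^{s-1}-1|$ and $y=|z^s-e^{\ii\delta}|$. Comparing $1$ and $e^{\ii(s-1)\delta}$ with $z^{s(s-1)}$ gives
\[
s(x+y)\ge|e^{\ii(s-1)\delta}-1|\ge\frac2\pi(s-1)\delta\ge\frac{s\delta}\pi .
\]
Thus $\|\phi-G_z\theta\|=c\sqrt{(x^2+y^2)/2}\ge(x+y)/2\ge\delta/(2\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\delta=\kappa\big(\frac{\sigma^k}{\sqrt n}\wedge\frac1{s+1}\big)$, where $\kappa>0$ is small and depends only on $c$. For $s\ge2$, take the pair in Proposition~\ref{prop:match}. For $s\in\{0,1\}$, take $\theta$ of norm $c$ with Fourier support $\{\pm s\}$, and let $\phi=(1-\delta)\theta$. Then $\theta,\phi\in\cT_s$ for small $\kappa$, and $\rho(\phi,\theta)=c\delta$.

If $s\ge1$, then $\E G\theta=0$ and $\Delta_m=0$ for $m<k$. Lemma~\ref{lem:chi} gives $D(\mathrm P_\phi\,\|\,\mathrm P_\theta)\le C\delta^2/\sigma^{2k}$, with $C$ depending only on $c$. If $s=0$, both laws are Gaussian and the divergence is $c^2\delta^2/(2\sigma^2)$, so the same bound holds. Hence $nD(\mathrm P_\phi\,\|\,\mathrm P_\theta)\le C\kappa^2\le1/2$ for small $\kappa$, and~\eqref{eq:lecam} gives $\mathcal R_n(s,\sigma)\ge\delta/(8\pi)$.\qed

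\appendix

\section{Gaussian identities for algebraically structured models}\label{app:gauss}

\begin{lemma}\label{lem:hermite}
The tensors $H_m(x)=\E(x+\ii\xi)^{\otimes m}$ are real and satisfy~\eqref{eq:hermite} for every $A>0$, with $C_A=\E e^{A\|\xi\|}$.
\end{lemma}

\begin{proof}
They are real because $\xi$ and $-\xi$ have the same law. The third property follows from $\|H_m(x)\|\le\E(\|x\|+\|\xi\|)^m$, a bound that also justifies exchanging sums and expectations below. For $t\in\R^L$,
\[
\sum_{m\ge0}\frac{\ip{t^{\otimes m}}{H_m(x)}}{m!}=\E e^{\ip tx+\ii\ip t\xi}=e^{\ip tx-\|t\|^2/2}.
\]
Averaging over $t=G\phi/\sigma$ and over $t=G\theta/\sigma$, and subtracting, gives the first property.

Let $\xi'$ be an independent copy of $\xi$. The law of $\xi'+\ii\xi$ is invariant under multiplication by unit complex numbers, so $\E(\xi'+\ii\xi)^{\otimes j}=0$ for $j\ge1$. Hence $\E H_m(t+\xi')=t^{\otimes m}$. The same averaging gives the second property.
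\end{proof}

\begin{lemma}\label{lem:chi}
Let $\sigma\ge1$ and $\|\theta\|,\|\phi\|\le c$. If $\E G\theta=0$ and $\Delta_m=0$ for $m<k$, then $D(\mathrm P_\phi\,\|\,\mathrm P_\theta)\le C\rho(\phi,\theta)^2/\sigma^{2k}$, where $C$ depends only on $c$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\ell_\theta\ge e^{-c^2/2}$. Let $G'$ be an independent copy of $G$. For any signals $\zeta,\zeta'$, Gaussian integration gives
\[
\int\ell_\zeta\ell_{\zeta'}\,d\gamma=\E e^{\ip{G\zeta}{G'\zeta'}/\sigma^2}=\sum_{m\ge0}\frac{\ip{\E(G\zeta)^{\otimes m}}{\E(G\zeta')^{\otimes m}}}{\sigma^{2m}m!}.
\]
Using $\log u\le u-1$, then this identity, and then~\eqref{eq:crude}, we obtain
\[
D(\mathrm P_\phi\,\|\,\mathrm P_\theta)\le\int\frac{(\ell_\phi-\ell_\theta)^2}{\ell_\theta}\,d\gamma
\le e^{c^2/2}\sum_{m\ge k}\frac{\|\Delta_m\|^2}{\sigma^{2m}m!}
\le\frac{\rho(\phi,\theta)^2}{\sigma^{2k}}\,e^{c^2/2}\sum_{m\ge1}\frac{m^2c^{2m-2}}{m!}.\qedhere
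\]
\end{proof}

\section{Supplemental materials}\label{app:supp}

\subsection{Proof of Theorem~\ref{thm:small}}

We use the estimators of~\cite{BRW}. The mean of the $(\widehat{Y_i})_0$ estimates $\hat\theta_0$ with error $\mathcal N(0,\sigma^2/n)$, which settles $s=0$. For $s=1$, we may shift $\theta$ so that $\hat\theta_{\pm1}=r\ge0$, where $r=0$ or $r\ge c_0$. Estimate $r$ by $\tilde r=\sqrt{M_1}$ if $M_1\ge c_0^2/2$, and by $\tilde r=0$ otherwise. Then
\[
|\tilde r-r|\le2|M_1-r^2|/c_0 .
\]
In the first case this holds because $|\tilde r-r|=|M_1-r^2|/(\tilde r+r)$. In the second, either $r=0$ or $r^2-M_1\ge r^2/2\ge c_0r/2$. Now~\eqref{eq:var} gives $\E|\tilde r-r|\le C\sigma^2/\sqrt n$, with $C$ depending only on $c_0$ and $c$. Setting all other Fourier coefficients to zero completes the proof.\qed

\subsection{Comparison of Theorem~\ref{thm:lower} with~\cite{BRW}}

Nothing above depends on this subsection. At $n=\lfloor\sigma^{4s-2}\rfloor$, the lower bound as printed in~\cite{BRW} is a positive constant independent of $s$. The next proposition rules this out, and shows that the term $1/(s+1)$ in Theorem~\ref{thm:lower} has the right order.

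\begin{proposition}\label{prop:cap}
Let $2\le s\le\lfloor L/2\rfloor$ and $n=\lfloor\sigma^{4s-2}\rfloor$. Then $\limsup_{\sigma\to\infty}\mathcal R_n(s,\sigma)\le\pi c/(s-1)$.
\end{proposition}

\begin{proof}
Let $\eta(\phi,\theta)=\sum_{m\le2s-2}\|\Delta_m\|$. We first show that $\rho(\phi,\theta)\le\pi c/(s-1)$ whenever $\theta,\phi\in\cT_s$ and $\eta(\phi,\theta)=0$.

Such signals have the same Fourier moduli, and hence the same positive support $S$. The proof of Proposition~\ref{prop:stable} uses a tuple of length $2s-1$ only for the pair $\{s-1,s\}$. So $\rho(\phi,\theta)=0$ unless $S$ contains this pair, which we now assume. The same proof, applied to $S'=S\setminus\{s\}$, lets us shift $\theta$ so that $\hat\phi_j=\hat\theta_j$ for $|j|<s$ and $\hat\phi_s=w\hat\theta_s$ with $|w|=1$. Write $g=\gcd S'$ and $s-1=gq$. A further shift by a $g$th root of unity $z$ fixes the coefficients in $S'$ and multiplies $\hat\theta_s$ by $z$. Thus $\rho(\phi,\theta)\le c\min_{z^g=1}|z-w|$. If $q=1$, this is at most $\pi c/(s-1)$.

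If $q\ge2$, we show that $w^g=1$, so that $\rho(\phi,\theta)=0$. Modulo $s-1$, the set $S'$ generates a group of order $q$ that contains $g$. Take a shortest representation $j_1+\dots+j_p=g+b(s-1)$ with $j_i\in S'$ and $b\in\mathbb Z$. Its $p+1$ partial sums are distinct modulo $s-1$, so $p\le q-1$. Also $0\le b<p$, because $0<g<s-1$ and $0<j_i\le s-1$. Append $g$ entries $-s$, and $|g-b|$ entries $\pm(s-1)$ with the sign of $g-b$. The resulting tuple has sum zero and length
\[
p+g+|g-b|\le\max(2g+q-1,\,2q)\le2gq=2s-2 .
\]
Its term in~\eqref{eq:fourier} must vanish, which means that $w^g=1$.

Since $\cT_s$ is compact, for each $\varepsilon>0$ there is now a $C_\varepsilon$, independent of $\sigma$, such that
\[
\rho\le\frac{\pi c}{s-1}+\varepsilon+C_\varepsilon\eta\qquad\text{on }\cT_s\times\cT_s .
\]
By the proof of Lemma~\ref{lem:hermite}, $U_m=\frac{\sigma^m}n\sum_iH_m(X_i)$ is an unbiased estimator of $\E(G\theta)^{\otimes m}$, with mean squared error $O(\sigma^{2m}/n)$ uniformly on $\cT_s$. Let $T_n$ minimize $\sum_{m\le2s-2}\|U_m-\E(G\phi)^{\otimes m}\|$ over $\phi\in\cT_s$. The triangle inequality gives $\E\,\eta(T_n,\theta)=O(\sigma^{2s-2}/\sqrt n)=O(1/\sigma)$, uniformly on $\cT_s$. Let $\sigma\to\infty$ and then $\varepsilon\to0$.
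\end{proof}

\end{document}
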